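# LIMITS OF LOCAL APPROXIMATE FACTORIZATION CONSTRAINT PRECONDITIONERS FOR STOKES MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider constraint preconditioners for the Stokes equations that are defined through Schilders' factorization. They require a nonsingular block $B_1$ of the constraint matrix and an approximation of the reduced Hessian. We call the approximation local if it only couples unknowns a bounded number of cells apart. We treat cavity and channel problems on uniform grids of width $h$ in $d=2,3$ dimensions, for a class of stable elements that includes $Q_2$–$Q_1$. For every $B_1$, the smallest condition number attainable by a local approximation is within constant factors of $\kappa_2(B_1)^2$, and an explicit matrix attains this order. No choice of $B_1$ reduces it below order $h^{-2}$, which an identity $(1,1)$ block already achieves. After a correction of rank less than $k$ it is still at least of order $h^{-2}k^{-2/d}$. For the $Q_2$–$Q_1$ element in two dimensions, we construct bases that attain the first bound for the channel and the second, up to a logarithm, for the cavity.

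**Key words.** constraint preconditioning, Schilders' factorization, Stokes equations, nullspace methods, lower bounds

**AMS subject classifications.** 65F08, 65F10, 65N30

## 1. Introduction

Mixed finite element approximation of the Stokes equations leads to systems of the form

$$
\begin{bmatrix}A&B^T\\ B&0\end{bmatrix}\begin{bmatrix}v\\ p\end{bmatrix}=\begin{bmatrix}b_1\\ b_2\end{bmatrix},\tag{1.1}
$$

where $A\in\mathbb R^{n\times n}$ is a discrete vector Laplacian and $B$ is a discrete divergence of rank $m$. Suppose for now that $B$ has full row rank. A *basis* is a choice of $m$ independent columns of $B$. We order these first, write $B=[B_1\ \ B_2]$, and set

$$
Z=\begin{bmatrix}-B_1^{-1}B_2\\ I\end{bmatrix},\qquad H=Z^TAZ .
$$

The matrix $H$ is the *reduced Hessian*.

Dollar and Wathen [7] proposed generating constraint preconditioners from a factorization due to Schilders,

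$$
\begin{bmatrix}G&B^T\\ B&0\end{bmatrix}=
\begin{bmatrix}B_1^T&0&L_1\\ B_2^T&L_2&E\\ 0&0&I\end{bmatrix}
\begin{bmatrix}D_1&0&I\\ 0&D_2&0\\ I&0&0\end{bmatrix}
\begin{bmatrix}B_1&B_2&0\\ 0&L_2^T&0\\ L_1^T&E^T&I\end{bmatrix},\tag{1.2}
$$

with $L_2$ nonsingular and $D_2$ symmetric positive definite. Whatever the other blocks are, $Z^TGZ$ equals $W=L_2D_2L_2^T$. By a theorem of Keller, Gould, and Wathen [11], the preconditioned matrix has $2m$ unit eigenvalues, and its other $\nu=n-m$ eigenvalues are those of

$$
Hy=\lambda Wy .\tag{1.3}
$$

We denote them by $\lambda_1(W)\ge\dots\ge\lambda_\nu(W)$ and put $\kappa(W)=\lambda_1(W)/\lambda_\nu(W)$. They govern the projected conjugate gradient (PCG) method of Gould, Hribar, and Nocedal [9].

The choices $W=A_{2,2}$ and $W=\operatorname{diag}(H)$ were tested in [7]. They did well on many quadratic programs and poorly on Stokes problems, and the influence of the basis on convergence was left for future work. This raises the question of how much a better basis, together with a better $W$, could achieve. Both of these choices are *local*: they only couple unknowns a bounded number of cells apart. So is $L_2D_2L_2^T$ whenever its factors are.

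Related work has developed further families of factorizations [6], built approximations of $H^{-1}$ from $A^{-1}$ [14], and analyzed nullspace preconditioners in terms of the quality of a given approximation of $H$ [15]. The closest results on mesh dependence concern graphs, where bases are spanning trees. Arioli, Maryška, Rozložník, and Tůma [1] estimated the conditioning of fundamental cycle bases for Darcy flow. Miller and Richter [13] proved a nearly linear lower bound on the condition number of spanning tree preconditioners for the square mesh. We know of no earlier lower bound for Stokes matrices that covers all bases and all local $W$.

Section 2 states our assumptions: uniform grids on a square or cube, and stable elements satisfying three local conditions. In section 3 we show that a local matrix dominated by $H$ is also dominated, up to a constant, by the Schur complement $A_{2,2}-A_{2,1}A_{1,1}^{-1}A_{1,2}$, in which the incompressibility constraint plays no part. In section 4 we deduce that, for every basis,

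$$
\inf_{W\text{ local}}\kappa(W)\asymp\kappa_2(B_1)^2\ge c\,h^{-2},
$$

where $\kappa_2$ is the ratio of the extreme singular values. We also obtain corresponding results for the interior eigenvalues. Section 5 gives examples that show how sharp these bounds are.

## 2. Reduced system for the Stokes problem

Let $d\in\{2,3\}$ and $h=1/N$. A dilation only multiplies $A$ and $B$ by scalars, so we work on $\Omega=(0,N)^d$, divided into unit cells. The cells are either the elements themselves or are all cut into simplices in the same way. We consider two problems.

- In the *cavity* problem the velocity vanishes on $\partial\Omega$. We put $\Omega'=\Omega$.
- In the *channel* problem it vanishes except on the outflow face $x_1=N$. We put $\Omega'=(0,2N)\times(0,N)^{d-1}$.

In both cases the velocity space $V$ consists of the restrictions to $\Omega$ of fields in $H_0^1(\Omega')^d$. Such fields are extended by zero to $\mathbb R^d$.

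Let $V_h\subset V$ be a continuous Lagrange space of fixed degree. Each nodal basis function $\phi_j$ has a node $x^j$ and one nonzero component. With pressure basis functions $\psi_i$, we have

$$
A_{ij}=\int_\Omega\nabla\phi_i:\nabla\phi_j,\qquad B_{ij}=\int_\Omega\psi_i\operatorname{div}\phi_j .
$$

We identify $v\in V_h$ with its coefficient vector. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2$ norm, and $|v|_A^2=v^TAv$. Distances between points are measured in the maximum norm. A matrix indexed by velocity unknowns is *$\rho$-local* if its $(i,j)$ entry vanishes whenever $x^i$ and $x^j$ are more than $\rho$ apart.

Throughout, $\rho$ is a fixed positive integer. The positive constants $c$ and $C$ depend only on the element and on $\rho$, and never on $N$, the basis, or $W$. We assume that $N$ exceeds a constant of the same kind, and that the following conditions hold.

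**(A1)** The $\psi_i$ sum to one and are integer translates of finitely many fixed, compactly supported, piecewise polynomial functions. Those that do not vanish on an element are linearly independent on it.

**(A2)** There is a local Fortin operator. That is, there is a linear map $\Pi:V\to V_h$ such that

$$
\int_\Omega\psi_i\operatorname{div}(u-\Pi u)=0\ \text{ for all }i,\qquad \|u-\Pi u\|+\|\nabla\Pi u\|\le C\|\nabla u\|,
$$

and the support of $\Pi u$ lies within distance $C$ of that of $u$.

**(A3)** For some fixed $s$, every cubic block of $s^d$ cells has more velocity nodes in its interior than there are $\psi_i$ that do not vanish identically there.

Let us verify these for the $Q_2$–$Q_1$ element. Condition (A1) is clear, and (A3) holds with $s=3$ because $5^d>4^d$. For (A2) we use the macroelement technique [19]. Consider a block of $2^d$ cells and a pressure orthogonal to the divergences of all velocities in $V_h$ vanishing outside its interior. By Simpson's rule, its tangential derivatives vanish at the centers of the interior edges, faces, and cells, so it is constant. Now let $I_hu$ be the Scott–Zhang interpolant [16] and $e=u-I_hu$. The functional $p\mapsto\int p\operatorname{div}e$ is a sum of cell terms $-\int e\cdot\nabla p$ and outflow face terms $\int pe_1$. Each cell term vanishes on constants, so it is reproduced by a velocity of comparable norm on such a block. The same holds for a face term after subtracting a multiple of the basis function at the center of the face. Adding these velocities to $I_hu$ defines $\Pi u$.

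We use Bogovskii's theorem in the following form [8, section III.3]. If $O$ is a connected finite union of bounded open boxes, then there is a linear map taking each $f\in L^2(O)$ of mean zero to some $u\in H_0^1(O)^d$ with $\operatorname{div}u=f$ and $\|\nabla u\|\le C_O\|f\|$. The constant is invariant under dilation of $O$.

By (A1), the entries of $B$ lie in a fixed finite set, and there are uniformly bounded functions $\psi_i^*$, supported in $\operatorname{supp}\psi_i$, with $\int\psi_i^*\psi_j=\delta_{ij}$. We also have $\|A\|_2+\|B\|_2\le C$, $|v|\asymp\|v\|$, and $|Bv|\le C|v|_A$. Given $q\in\operatorname{range}B$, apply Bogovskii's theorem on $\Omega'$ to $\sum q_i\psi_i^*$, reflected oddly in the channel case, and then apply $\Pi$. This gives a linear map $q\mapsto v(q)$ with

$$
Bv(q)=q,\qquad |v(q)|_A\le C|q| .\tag{2.1}
$$

For the cavity, $B$ has one redundant row. Deleting it, as (1.2) requires, changes neither the set of bases nor $Z$. We retain the row, and write $B_1^+$ for the pseudoinverse. In both problems, $\sigma_1\le\dots\le\sigma_m$ denote the singular values of $B_1$, and we put $\sigma_k=\sigma_m$ for $k>m$. Since $\sigma_m\asymp1$, we have $\kappa_2(B_1)\asymp\sigma_1^{-1}$.

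Fix any basis and split $v=(v_{\rm b},v_{\rm f})$ into *basic* and *free* unknowns. Each basic node lies in a block as in (A3). For a given component, the columns of $B$ at the interior nodes of this block outnumber the rows in which they are nonzero, so they cannot all be basic. Hence each basic unknown $j$ has a free unknown $\pi(j)$ of the same component in the same block. Put $\pi(j)=j$ for free $j$, and define

$$
(Ry)_j=y_{\pi(j)},\qquad W_*=R^TAR .\tag{2.2}
$$

Thus $W_*$ is obtained from $A$ by adding each basic row and column to a nearby free one. It is positive definite, has no more nonzeros than $A$, and is $(2s+1)$-local. We assume from now on that $\rho\ge2s+1$.

By equivalence of norms on a block, $|v_j-v_{\pi(j)}|$ is at most $C$ times the $L^2$ norm of $\nabla v$ on that block. Summing over $j$ gives $|v-Rv_{\rm f}|\le C|v|_A$. Consequently

$$
|Rv_{\rm f}|_A\le C|v|_A\quad\text{for all }v\in V_h,\tag{2.3}
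$$

$$
|w|\le C|w|_A\quad\text{whenever }w_{\rm f}=0 .\tag{2.4}
$$

Taking $v=Zy$ in (2.3) shows that $W_*\preceq CH$, where $\preceq$ is the semidefinite order.

## 3. Local approximations of the reduced Hessian

We now show that $W_*$ is, up to a constant, the largest local matrix below $H$. If $G=\operatorname{diag}(0,W)$, then $W\preceq H$ says that

$$
z^TGz\le|z|_A^2\tag{3.1}
$$

for all $z\in\ker B$. Our aim is to remove the restriction to $\ker B$. The first step is to bound the entries of $W$. This is not immediate, because those of $H$ may be very large.

**Lemma 3.1.** *There is a constant $r_*$ with the following property. Let $G=\operatorname{diag}(0,W)$ be symmetric positive semidefinite and $\rho$-local, and let $j$ be free. If (3.1) holds for all $z\in\ker B$ that vanish at the nodes farther than $r_*$ from $x^j$, then $G_{jj}\le C$.*

*Proof.* All distances in this proof are from $x^j$ unless stated otherwise. Let $a$ be an integer exceeding the sum of the largest diameter of a $\operatorname{supp}\phi_i$, the largest diameter of a $\operatorname{supp}\psi_i$, and the distance in (A2). We claim that, for each fixed $r$, the linear system

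$$
Bz=0,\qquad z_i=\delta_{ij}\ \text{ for free $i$ within distance }r,\qquad z_i=0\ \text{ beyond distance }r+4a\tag{3.2}
$$

has a solution.

Take the column of $Z$ belonging to $j$, and obtain $v$ by setting its entries beyond distance $r+2a$ to zero. If $\operatorname{supp}\psi_i$ contains a point at distance at most $r+a$, or at least $r+3a$, then $(Bv)_i=0$. Hence $f=\sum_i(Bv)_i\psi_i^*$ vanishes almost everywhere outside

$$
O=\{x\in\Omega':\ r+a<|x-x^j|_\infty<r+3a\}.
$$

This set is the union of the open boxes $\{x\in O:\pm(x-x^j)_l>r+a\}$, $1\le l\le d$. For large $N$ at least one of them is nonempty for each $l$, and nonempty boxes with different $l$ intersect. So $O$ is connected.

If $O\subset\Omega$, then $v$ vanishes on $\partial\Omega$, and $\int f=\int\operatorname{div}v=0$. Otherwise we give $f$ a constant value on $O\setminus\Omega$ that makes its mean zero. In either case there is $u\in H_0^1(O)^d$ with $\operatorname{div}u=f$. Then $B\Pi u=Bv$, and $v-\Pi u$ solves (3.2).

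After the prescribed zeros are eliminated, (3.2) has a bounded number of unknowns and nontrivial equations, with coefficients in a fixed finite set. Only finitely many such systems exist. Therefore (3.2) has a solution whose norm is bounded in terms of $r$ and the element.

Let $z$ and $z'$ be such solutions for $r=\rho$ and $r=2\rho+4a$, and put $r_*=2\rho+8a$. Apart from $j$, every free unknown at which $z'$ is nonzero is more than $\rho$ away from all nonzero entries of $z$. Hence $z^TGz'=z^TGe_j$. Apart from $j$, every free unknown at which $z$ is nonzero is more than $\rho$ away from $x^j$. Hence $z^TGe_j=G_{jj}$. The Cauchy–Schwarz inequality and (3.1) now give $G_{jj}\le|z|_A|z'|_A\le C$. $\square$

Next we express an arbitrary field as a combination, with bounded variable coefficients, of $d$ divergence-free fields of comparable energy. Majorization by a potential is a classical device for trace inequalities [12]; we combine it with the fundamental solution of the Stokes equations. For a cube $K$, we write $tK$ for the concentric cube with $t$ times the side.

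**Lemma 3.2.** *Let $K$ be an open cube and let $0\ne g\in H_0^1(K)^d$. There exist $F\in H_0^1(3K)^{d\times d}$ with divergence-free columns and a function $U>0$ such that $\|\nabla F\|\le C\|\nabla g\|$ and, almost everywhere in $2K$,*

$$
F=F^T,\qquad UI\preceq F\preceq2UI,\qquad 2|g|\le U .
$$

*Proof.* By scaling we may assume that $K$ has unit side. Let $\omega$ minimize $\|\nabla\omega\|$ over the closed convex set of $\omega\in H_0^1(4K)$ with $\omega\ge2|g|$ almost everywhere in $K$. Then $\|\nabla\omega\|\le2\|\nabla g\|$. The optimality condition shows that $\mu=-\Delta\omega$ is a nonnegative distribution in $4K$ that vanishes outside $\overline K$. It is therefore a nonzero measure on $\overline K$, and $\|\mu\|_{H^{-1}(\mathbb R^d)}\le C\|\nabla g\|$.

Put $c_2=1/(2\pi)$ and $c_3=1/(4\pi)$. Let $\Phi(x)=c_2\log(20/|x|)$ if $d=2$, and $\Phi(x)=c_3/|x|$ if $d=3$. Define

$$
\Psi(x)=\Phi(x)I+c_d\,\frac{xx^T}{|x|^d}.
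$$

Differentiation shows that the columns of $\Psi\in W^{1,1}_{\rm loc}$ are divergence free. For $0<|x|\le4\sqrt d$ we have $\Phi>0$ and $\Phi I\preceq\Psi\preceq2\Phi I$. Thus $U=\Phi*\mu$ and $F_0=\Psi*\mu$ satisfy $U>0$ and $UI\preceq F_0\preceq2UI$ in $4K$.

These convolutions are unchanged in $4K$ if the kernels are multiplied by a fixed smooth cutoff equal to one on a large ball. The truncated kernels have Fourier transforms of size $O((1+|\xi|^2)^{-1})$. So $U$ and $F_0$ have norms at most $C\|\nabla g\|$ in $H^1(4K)$. The function $U-\omega$ is harmonic in $4K$ with nonnegative boundary values. Hence $U\ge\omega\ge2|g|$ in $K$.

Finally, take $\zeta\in C_c^\infty(3K)$ with $\zeta=1$ on $2K$. The divergence of each column of $\zeta F_0$ vanishes in $2K$ and has mean zero. Subtracting its Bogovskii solution on $3K\setminus\overline{2K}$ gives the corresponding column of $F$. $\square$

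To apply this lemma to matrices, we need to sample fields. For $u\in L^2(\mathbb R^d)^d$, let $(Ju)_j$ be the mean of the relevant component of $u$ over the unit cube centered at $x^j$. Then $|Ju|\le C\|u\|$. Poincaré's inequality near each node, and equivalence of norms on an element containing it, give

$$
|Ju-v|\le C\big(\|\nabla u\|+\|u-v\|_{L^2(\Omega)}\big),\qquad u\in H^1(\mathbb R^d)^d,\ v\in V_h .\tag{3.3}
$$

In particular, $|Ju-\Pi u|\le C\|\nabla u\|$ for $u\in H_0^1(\Omega')^d$. For positive semidefinite $G$ we define a seminorm by $[u]_G^2=(Ju)^TG(Ju)$.

**Lemma 3.3.** *Let $G$ be symmetric positive semidefinite and $\rho$-local, with $\|G\|_2\le\gamma$ for some $\gamma\ge1$. Let $K$ be an open cube of side at least $2\rho+2$ with $3K\subset\Omega'$. Suppose that (3.1) holds for $z=\Pi u$ whenever $u\in H_0^1(3K)^d$ is divergence free. Then*

$$
[g]_G^2\le C\gamma\|\nabla g\|^2\qquad\text{for all }g\in H_0^1(K)^d .
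$$

*Proof.* Let $g\neq0$, and take $F$ and $U$ from Lemma 3.2. The hypothesis, (A2), and (3.3) show that the columns $F_i$ of $F$ satisfy

$$
[F_i]_G^2\le C\gamma\|\nabla g\|^2 .\tag{3.4}
$$

Let $t=F^{-1}g$ in $K$ and $t=0$ elsewhere. Then $|t|\le\frac12$ and $g=\sum_it_iF_i$.

We can write $[u]_G^2=\iint u(x)^T\Gamma(x,y)u(y)\,dx\,dy$, where $|\Gamma|\le C\gamma$ and $\Gamma$ vanishes outside $\mathcal D=\{|x-y|_\infty\le\rho+1\}$. Put $\theta=\arcsin t_i$. As in the IMS localization formula [5],

$$
\begin{aligned}
[t_iF_i]_G^2&\le[F_i\sin\theta]_G^2+[F_i\cos\theta]_G^2\\
&=\iint F_i(x)^T\Gamma(x,y)F_i(y)\cos\big(\theta(x)-\theta(y)\big)\,dx\,dy\\
&\le[F_i]_G^2+C\gamma\iint_{\mathcal D}|F_i(x)|\,|F_i(y)|\,|t(x)-t(y)|^2\,dx\,dy .
\end{aligned}\tag{3.5}
$$

The last integrand vanishes unless $x$ or $y$ lies in $K$, and then both lie in $2K$. There we have

$$
F(x)\big(t(x)-t(y)\big)=g(x)-g(y)-\big(F(x)-F(y)\big)t(y),
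$$

and hence

$$
U(x)\,|t(x)-t(y)|\le|g(x)-g(y)|+|F(x)-F(y)| .
$$

By symmetry the same bound holds with $U(y)$ in place of $U(x)$. Since $|F_i|\le2U$, the integrand is at most four times the square of the right-hand side. Every $u\in H^1(\mathbb R^d)$ satisfies $\iint_{\mathcal D}|u(x)-u(y)|^2\le C\|\nabla u\|^2$, so the last integral in (3.5) is at most $C\|\nabla g\|^2$. Using (3.4) and summing over $i$ completes the proof. $\square$

**Theorem 3.4.** *Assume (A1)–(A3) and choose any basis. If $W$ is symmetric positive definite and $\rho$-local, and $W\preceq H$, then*

$$
v_{\rm f}^TWv_{\rm f}\le C|v|_A^2\qquad\text{for all }v\in V_h .\tag{3.6}
$$

*Consequently $W\preceq C(A_{2,2}-A_{2,1}A_{1,1}^{-1}A_{1,2})\preceq CW_*$.*

*Proof.* Let $G=\operatorname{diag}(0,W)$. Its diagonal is bounded by Lemma 3.1. As $G$ is semidefinite and local, it follows that $\|G\|_2\le C$.

Let $\delta(x)$ be the distance from $x$ to $\partial\Omega'$. The Whitney construction [18, Chapter VI] gives a locally finite cover of $\Omega'$ by open cubes $K$, of side $\ell_K$, with the following properties:

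- $3K\subset\Omega'$, and $\delta\asymp\ell_K$ on $K$;
- each $2K$ meets a bounded number of the other doubled cubes;
- there is a partition of unity with $0\le\chi_K\in C_c^\infty(K)$ and $|\nabla\chi_K|\le C/\ell_K$.

Let $g\in C_c^\infty(\Omega')^d$. The one-dimensional Hardy inequality, applied to each face of $\Omega'$, gives $\|g/\delta\|\le C\|\nabla g\|$. Let $g_0$ be the sum of the $\chi_Kg$ with $\ell_K<2\rho+2$. It is supported where $\delta\le C$, so

$$
[g_0]_G\le C\|g_0\|\le C\|g/\delta\|\le C\|\nabla g\| .
$$

Any two of the remaining pieces $\chi_Kg$ are orthogonal with respect to $[\cdot]_G$ unless their doubled cubes meet. Lemma 3.3 therefore gives

$$
[g-g_0]_G^2\le C\sum_K\|\nabla(\chi_Kg)\|^2\le C\big(\|\nabla g\|^2+\|g/\delta\|^2\big)\le C\|\nabla g\|^2 .
$$

By density, $[g]_G\le C\|\nabla g\|$ on all of $H_0^1(\Omega')^d$. Apply this to $g=v$, reflected evenly in the channel case. By (3.3) we have $|Jg-v|\le C|v|_A$, and (3.6) follows. The last assertion holds because the Schur complement is the quadratic form $y\mapsto\min\{|v|_A^2:v_{\rm f}=y\}$. $\square$

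## 4. Eigenvalues of the preconditioned system

We can now say how the basis affects the best attainable spectrum.

**Theorem 4.1.** *Assume (A1)–(A3) and choose any basis. For every symmetric positive definite $\rho$-local matrix $W$ and every $1\le k\le\nu$,*

$$
\frac{\lambda_k(W)}{\lambda_\nu(W)}\ge\frac{c}{\sigma_k^2},\qquad\text{while}\qquad\frac{\lambda_k(W_*)}{\lambda_\nu(W_*)}\le\frac{C}{\sigma_k^2}.
$$

*In particular, $\inf_W\kappa(W)\asymp\kappa(W_*)\asymp\kappa_2(B_1)^2$, where the infimum is over all such $W$.*

*Proof.* For every $v\in V_h$ we have

$$
Zv_{\rm f}=v-(B_1^+Bv,\,0),\tag{4.1}
$$

because both sides lie in $\ker B$ and have the same free part.

Scale $W$ so that $\lambda_\nu(W)=1$. Then $W\preceq H$, and (3.6) holds. The lower bound is trivial when $\sigma_k$ exceeds a fixed positive constant, so we may assume that $\sigma_k$ is small and $k\le m$. Let $q$ lie in the span of the left singular vectors of $B_1$ belonging to $\sigma_1,\dots,\sigma_k$, and let $v=v(q)$ be given by (2.1). By (4.1), (2.4), and (3.6),

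$$
|Zv_{\rm f}|_A\ge c|B_1^+q|-C|q|\ge(c/\sigma_k-C)|q|,\qquad v_{\rm f}^TWv_{\rm f}\le C|q|^2 .
$$

For small $\sigma_k$, the vectors $v_{\rm f}$ thus form a $k$-dimensional space on which the Rayleigh quotient of (1.3) is at least $c\sigma_k^{-2}$. The Courant–Fischer theorem gives the lower bound.

For the upper bound, recall that $W_*\preceq CH$, so $\lambda_\nu(W_*)\ge c$. Consider those $y$ for which $BRy$ is orthogonal to the first $\min(k-1,m)$ left singular vectors of $B_1$. They form a space of codimension at most $k-1$. On this space, (4.1) with $v=Ry$ gives

$$
|Zy|_A\le|Ry|_A+C\sigma_k^{-1}|BRy|\le C\sigma_k^{-1}|Ry|_A .
$$

Hence $\lambda_k(W_*)\le C\sigma_k^{-2}$. $\square$

Let us now allow the basis to vary. The next theorem gives a bound that holds for all bases, and shows that it is not caused by a few outlying eigenvalues at either end of the spectrum.

**Theorem 4.2.** *Assume (A1)–(A3). For every basis, every symmetric positive definite $\rho$-local matrix $W$, and every $1\le k\le\nu/2$,*

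$$
\frac{\lambda_k(W)}{\lambda_{\nu+1-k}(W)}\ge c\,h^{-2}k^{-2/d}.\tag{4.2}
$$

*In particular, $\kappa(W)\ge ch^{-2}$. Moreover, $\kappa(W')\ge ch^{-2}k^{-2/d}$ for every symmetric positive definite $W'$ with $\operatorname{rank}(W'-W)<k$.*

*Proof.* Put $\ell=N/(6\lceil(2k)^{1/d}\rceil)$. We must bound the ratio below by $c\ell^2$. It is at least one, so we may assume that $\ell$ exceeds any fixed constant. Scale $W$ so that $\lambda_{\nu+1-k}(W)=1$, and let $G=\operatorname{diag}(0,W)$.

Choose $2k$ open cubes $K_i$ of side $\ell$ such that the $6K_i$ are disjoint subsets of $\Omega$. Call $K_i$ *bad* if (3.1) fails for some $z\in\ker B$ supported in $5K_i$. Vectors supported in different $5K_i$ are orthogonal with respect to both $A$ and $G$. Since (1.3) has at most $k-1$ eigenvalues below one, at most $k-1$ cubes are bad. We may suppose that $K_1,\dots,K_k$ are not.

For $i\le k$, let $G_i$ be obtained from $G$ by setting to zero the rows and columns whose nodes lie outside $4K_i$. Lemma 3.1 gives $\|G_i\|_2\le C$. If $u\in H_0^1(3K_i)^d$, then $\Pi u$ is supported in $4K_i$, where $G$ and $G_i$ agree. So Lemma 3.3 applies to $G_i$ and $K_i$. Together with (3.3), it gives

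$$
(\Pi g)^TG(\Pi g)\le C\|\nabla g\|^2\tag{4.3}
$$

for $g\in H_0^1(K_i)^d$. By orthogonality, (4.3) also holds for sums of such fields over $i\le k$.

Fix a nonzero $\theta_0\in C_c^\infty((-\frac12,\frac12)^d)$, and let $a^i$ be the center of $K_i$. For $0\neq\alpha\in\mathbb R^k$ put

$$
\theta(x)=\sum_{i=1}^k\alpha_i\,\theta_0\Big(\frac{x-a^i}{\ell}\Big),\qquad g=\nabla\theta,\qquad v=\Pi g,\qquad w=v-Zv_{\rm f}.
$$

By scaling, $\|g\|^2\asymp\ell^{d-2}|\alpha|^2$ and $\|g\|\asymp\ell\|\nabla g\|$. Choose points $y^j\in\operatorname{supp}\psi_j$ and let $p=\sum_j\theta(y^j)\psi_j$. The $\psi_j$ sum to one, so $|\theta-p|\le C|\alpha_i|/\ell$ in $2K_i$ and $\theta-p=0$ outside these cubes. Thus $\|\theta-p\|\le C\|g\|$.

Since $Bw=Bv$, condition (A2) gives $\int p\operatorname{div}(g-w)=0$. Integrating by parts, we obtain

$$
\|g\|^2-\int g\cdot w=-\int(\theta-p)\operatorname{div}(g-w)\le C\|g\|\big(\|\nabla g\|+|w|_A\big).
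$$

Now $w_{\rm f}=0$, so $\|w\|\le C|w|_A$ by (2.4). It follows that $\|g\|\le C|w|_A+C\|\nabla g\|$, and hence

$$
|Zv_{\rm f}|_A\ge|w|_A-|v|_A\ge(c\ell-C)\|\nabla g\| .
$$

On the other hand, $v_{\rm f}^TWv_{\rm f}\le C\|\nabla g\|^2$ by (4.3). For large $\ell$, the vectors $v_{\rm f}$ therefore span a $k$-dimensional space on which the Rayleigh quotient is at least $c\ell^2$. This proves (4.2).

Finally, the forms $W$ and $W'$ agree on a subspace of codimension less than $k$. Hence $\lambda_1(W')\ge\lambda_k(W)$ and $\lambda_\nu(W')\le\lambda_{\nu+1-k}(W)$. $\square$

For comparison, Poincaré's inequality gives $ch^2|v|^2\le|v|_A^2\le C|v|^2$. The constraint preconditioner with $G=I$, for which $W=Z^TZ$ is in general not local, therefore has $\kappa(W)\le Ch^{-2}$. No choice of basis and of local $L_2$ and $D_2$ in (1.2) improves on this order.

Interior eigenvalues enter the convergence theory through the estimate of Axelsson and Lindskog [2]. For any $k$, PCG in exact arithmetic reduces the $A$-norm of the velocity error by a factor $\varepsilon\in(0,1)$ within

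$$
k-1+\Big\lceil\tfrac12\sqrt{\lambda_k(W)/\lambda_\nu(W)}\,\log(2/\varepsilon)\Big\rceil\tag{4.4}
$$

iterations. By Theorem 4.2, and because $\nu\ge ch^{-d}$, this quantity is at least $ch^{-d/(d+1)}$ for every basis, every local $W$, and every $k$. This limits what (4.4) can guarantee. It is not a lower bound on the actual iteration count, which clustering of eigenvalues could reduce.

## 5. Examples

We now take the $Q_2$–$Q_1$ element with $d=2$. Let $p_{i,j}$ be the pressure at the vertex $(i,j)$. Direct integration gives the following entries of $B^Tp$.

| Type | Velocity unknown | Entry of $B^Tp$ |
|---|---|---|
| (a) | first component at $(i+\frac12,j)$, $0<j<N$ | $\frac29(p_{i,j}-p_{i+1,j})$ |
| (b) | second component at $(i,j+\frac12)$, $0<i<N$ | $\frac29(p_{i,j}-p_{i,j+1})$ |
| (c) | first component at $(i+\frac12,j+\frac12)$ | $\frac29(p_{i,j}-p_{i+1,j}+p_{i,j+1}-p_{i+1,j+1})$ |
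| (d) | first component at $(N,j)$, $0<j<N$ (channel only) | $\frac1{18}(5p_{N,j}+p_{N-1,j})$ |

For the channel, select all unknowns of types (a) and (d), those of type (b) with $j\in\{0,N-1\}$, and those of type (c) in the four corner cells. This gives $(N+1)^2=m$ columns. They attain the bound $h^{-2}$ when used with $W_*$, but not with the choice $A_{2,2}$ of [7].

**Theorem 5.1.** *For the two-dimensional $Q_2$–$Q_1$ channel problem these columns form a basis, and*

$$
\kappa(W_*)\asymp h^{-2},\qquad\kappa(A_{2,2})\ge ch^{-4}.
$$

*Proof.* We recover $p$ from $B_1^Tp$. On each grid line $0<j<N$, the entry of type (d) and the last entry of type (a) determine $p_{N,j}$. The other values on the line follow by summing entries of type (a). The entries of type (b) then give the values on the two horizontal walls, apart from the corners, which are given by type (c). The Cauchy–Schwarz inequality along each line yields $|p|\le CN|B_1^Tp|$. Thus $B_1$ is nonsingular and $\sigma_1\ge c/N$. Theorems 4.1 and 4.2 give the first claim.

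For the second, take $p_{i,2}=N-i$ and all other pressures zero. Then $|B_1^Tp|^2\le CN$, while the free unknowns of type (b) give $|B_2^Tp|^2\ge cN^3$. Hence $\|B_1^{-1}B_2\|_2\ge cN$. For a unit vector $y$ attaining this norm, (2.4) gives $|Zy|_A\ge cN-C$. Since $y^TA_{2,2}y\le C$, we obtain $\lambda_1(A_{2,2})\ge cN^2$.

Next fix a smooth divergence-free field $u_0$, compactly supported in $(0,1)^2$, whose first component is not identically zero. Let $u(x)=u_0(x/N)$ and $z=\Pi u\in\ker B$. Then $|z|_A\le C$ and $|z-Ju|\le C$. All unknowns of type (a) are basic, so a Riemann sum gives $|z_{\rm b}|\ge cN$. By (2.4),

$$
(z_{\rm f}^TA_{2,2}z_{\rm f})^{1/2}=|(0,z_{\rm f})|_A\ge|(z_{\rm b},0)|_A-|z|_A\ge cN-C .
$$

Hence $\lambda_\nu(A_{2,2})\le CN^{-2}$. $\square$

For the cavity we use trees whose branches merge evenly from one diagonal layer of the grid to the next. Trees of this kind were used by Gupta, Khodabakhsh, Mortagy, and Nikolova [10] to obtain flows of low energy.

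**Lemma 5.2.** *A rectangular grid graph with at most $\ell$ vertices on each side has a spanning tree $T$, rooted at a corner, such that every function $p$ vanishing at the root satisfies*

$$
\sum_xp(x)^2\le C\ell^2\log(2\ell)\sum_{\{x,y\}\in T}\big(p(x)-p(y)\big)^2 .
$$

*Proof.* We first build a tree on the quadrant of integer points $(a,b)$ with $a,b\ge0$. Layer $r$ consists of the $r$ points with $a+b=r-1$. Write $r=2^q+t$ with $0\le t<2^q$. The parent of a point $(a,b)$ in layer $r+1$ is $(a,b-1)$ if $a\le2t$, and $(a-1,b)$ otherwise.

In layer $r$, the point with $a=2t$ has two children and every other point has one. It follows that each point of layer $2^q$ has exactly two descendants in layer $2^{q+1}$.

A rectangle with a corner at the origin is closed under taking parents, so the tree restricts to it. The rectangle meets at most $2\ell$ layers. A point in layer $r$ has at most $8\ell/r$ descendants in any one of them, and hence at most $16\ell^2/r$ in all, counting itself.

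Let $r(y)$ be the layer of $y$, and let $\Delta(y)$ be the difference between the values of $p$ at $y$ and at its parent. Summing along the path from $x$ to the root gives

$$
p(x)^2\le\Big(\sum_{r=1}^{2\ell}\frac1r\Big)\sum_{y}r(y)\Delta(y)^2,
$$

where $y$ runs over the points of the path other than the root. When we sum over $x$, each $y$ occurs at most $16\ell^2/r(y)$ times. $\square$

**Theorem 5.3.** *For the two-dimensional $Q_2$–$Q_1$ cavity problem and each $1\le k\le h^{-2}$, there is a basis for which*

$$
\frac{\lambda_k(W_*)}{\lambda_\nu(W_*)}\le\frac{C}{kh^2}\log\frac{2}{kh^2}.
$$

*In particular, one basis gives $\kappa(W_*)\le Ch^{-2}\log(1/h)$. With another, PCG using $W_*$ in exact arithmetic reduces the $A$-norm of the velocity error by a factor $\varepsilon\in(0,1)$ within*

$$
Ch^{-2/3}\big(\log(1/h)\big)^{1/3}\log(2/\varepsilon)
$$

*iterations.*

*Proof.* Let $\ell=\lceil N/\lfloor\sqrt k\rfloor\rceil\le3N/\sqrt k$. Divide the interior vertices into at most $k$ rectangular arrays with at most $\ell$ vertices on each side. Take the tree of Lemma 5.2 in each array, and join these by grid edges into a spanning tree of the interior vertices. Attach each boundary vertex other than a corner to its interior neighbor.

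Select the unknowns of types (a) and (b) on the edges of this tree, and those of type (c) in the four corner cells. There are $(N+1)^2-1=m$ of them. They form a basis, because $B_1^Tp=0$ forces $p$ to be constant.

Suppose that $p$ vanishes at the roots of the arrays, which imposes at most $k$ conditions. Lemma 5.2 bounds its interior values. Each boundary value is a bounded combination of nearby interior values and nearby entries of $B_1^Tp$. Hence

$$
|p|^2\le C\ell^2\log(2\ell)\,|B_1^Tp|^2 .
$$

The eigenvalues of $B_1B_1^T$ are $0,\sigma_1^2,\dots,\sigma_m^2$, so the Courant–Fischer theorem gives $\sigma_k^{-2}\le C\ell^2\log(2\ell)$. Theorem 4.1 now yields the first claim, and $k=1$ gives the bound on $\kappa(W_*)$. For the iteration bound, take $k=\lceil N^{2/3}(\log N)^{1/3}\rceil$ in (4.4). $\square$

The balancing of the two terms in (4.4) follows the analysis of tree preconditioners by Spielman and Woo [17]. By the discussion after (4.4), no basis and no local $W$ can give an exponent smaller than $2/3$ through that estimate.

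## 6. Conclusion

We have determined, up to constants, the best condition number that Schilders' factorization with a local approximation of the reduced Hessian can give for the Stokes problems of section 2. For each basis it is $\kappa_2(B_1)^2$, and it is attained by the matrix (2.2). Within this class, therefore, the small singular values of $B_1$ are the right criterion for selecting columns. For every basis the condition number is at least of order $h^{-2}$. Bounding it independently of the mesh by adding a correction to a local positive definite $W$ requires a correction of rank proportional to $n$. This is consistent with the poor performance on Stokes problems reported in [7], and contrasts with the mesh-independent block preconditioners available for these equations [3, 4].

For the two-dimensional $Q_2$–$Q_1$ element the order $h^{-2}$ is exact for the channel, while a logarithmic gap remains for the cavity. We have not determined how the constants depend on $\rho$. The finiteness argument in Lemma 3.1 uses the uniformity of the grid, and we do not know whether the results extend to unstructured meshes.
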